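# A Dichotomy for Throttling Equilibria over All Auction Formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Throttling keeps an advertiser within budget by entering her into each auction with a probability that the platform tunes. With independent entry, its equilibria are known to be easy to approximate in first-price auctions and PPAD-hard to approximate in second-price auctions. We classify all auction formats. Suppose that the payments of a format are all cross-monotone, are all Shapley shares of revenue, or all satisfy an $\ell_r$ dissipativity condition for one $r$. Then a single decentralized update rule reaches a $\delta$-approximate equilibrium in a number of rounds polynomial in the number of buyers, $1/\delta$, and the ratio of market size to the smallest budget. Every other format is PPAD-hard for a constant $\delta$ that depends on the format. As a consequence, throttling is PPAD-hard in every truthful, individually rational single-item auction, randomized or not, that accepts any number of bidders, pays no subsidies, and has a better worst-case welfare guarantee than a lottery. For pay-as-bid auctions with a downward-closed feasibility constraint, the easy cases are exactly the matroids, which separates throttling from pacing.

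## 1 Introduction

An online advertiser takes part in too many auctions to manage them by hand, so she gives the platform a budget and lets software enforce it. *Throttling* does this without touching her bids. She enters each auction with some probability, which falls when she overspends and rises when she underspends. Her spending also depends on who else enters, so the controllers of different advertisers interact, and the platform needs to know whether they will settle.

Chen, Kroer and Kumar (2021), henceforth CKK, call the rest points *throttling equilibria*. They prove that simple dynamics find an approximate equilibrium in first-price auctions. In second-price auctions the problem is PPAD-hard, although it is easy when each good has at most two bids. They also observe that their existence proof applies to other formats.

These results do not say which feature of an auction is responsible. Platforms use reserve prices, several slots, randomized allocation and layout constraints. Which of these can be throttled? Could a better-designed truthful auction avoid the hardness? We answer the first question with an exact criterion, and use the criterion to answer the second.

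### 1.1 Main Contributions

We describe an auction only by what each bidder pays for each set of participants. A *format* is any collection of such payment rules, and a market may combine them with arbitrary weights and bidders. As in CKK, buyers enter independently. The criterion concerns the *marginal matrices*, whose $(i,k)$ entry records how much the presence of $k$ changes the payment of $i$. We call a format *tame* if these matrices all have nonpositive off-diagonal entries, are all symmetric, or are all dissipative in one $\ell_r$ norm.

**Tame Formats:** One update rule, in which each buyer observes only her own expected spend, reaches an approximate equilibrium in every tame format (Theorem 4). The number of rounds is polynomial in the number of buyers, the inverse accuracy, and the ratio $\kappa$ of market size to the smallest budget.

**All Other Formats:** If a format is not tame, then finding a $\delta$-approximate equilibrium is PPAD-hard for some constant $\delta>0$, even in bounded-degree markets with bounded numbers (Theorem 5). For finite formats with rational payments and unary inputs, this is a dichotomy between polynomial time and PPAD-hardness. We also characterize the formats that guarantee a unique equilibrium whenever each buyer has some uncontested spending (Theorem 12).

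**Truthful Auctions:** Consider a truthful single-item auction that is individually rational, pays no subsidies, and accepts any number of bidders. If, for some $t$, it guarantees more than a $1/t$ fraction of the highest value on all profiles with $t$ bidders, then it is not tame (Theorem 14). A free lottery achieves $1/t$ and is tame, so the threshold is exact.

**Standard Formats:** The criterion also decides the following cases (Theorems 15 and 16).

| Format | Status |
|---|---|
| Price $\lambda\cdot$first $+\,(1-\lambda)\cdot$second, two bids per good | Tame iff $\lambda\in\{0,\frac12,1\}$ |
| The same, three or more bids per good | Tame iff $\lambda=1$ |
| Second price with a positive reserve, two bids per good | PPAD-hard |
| GSP or VCG with $k$ slots and $k+2$ bids | PPAD-hard |
| Pay-as-bid with a downward-closed constraint | Tame iff a matroid |

### 1.2 Comparison of Pacing and Throttling

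Pacing, the other common method of budget management, scales bids down. It too is easy for first price (Conitzer et al., 2022) and hard for second price (Chen, Kroer and Kumar, 2024), a parallel that CKK emphasize. The parallel ends with richer allocation constraints. Afiouni and Kroer (2026a) give a convex program for pacing in bid-maximizing pay-as-bid mechanisms, allowing randomization among optimal allocations. By Theorem 16, throttling in these mechanisms is PPAD-hard for every downward-closed constraint that is not a matroid. A page that holds either one large ad or two small ones is already hard.

### 1.3 Additional Related Work

The model of CKK builds on Balseiro et al. (2017). For second-price throttling, Liu (2026) extends the hardness to every constant $\delta<1$. Shimizu (2026) and Huang, Liu and Yan (2026) prove that the exact problem is FIXP-complete. These results are sharper than ours for that format, and their gadgets use its particular payment rule. Likewise, the algorithms of CKK for their two easy cases need a number of rounds only logarithmic in $\kappa$. Our aim is a classification in the spirit of Schaefer (1978).

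Each of the three conditions is familiar. Cross-monotonicity comes from cost sharing (Moulin and Shenker, 2001) and drives the first-price analysis of CKK. Symmetry is the balanced-contributions axiom of Myerson (1980), and the associated potential is due to Hart and Mas-Colell (1989). Dissipativity goes back to Lumer and Phillips (1961). Strict $\ell_2$ and $\ell_\infty$ versions of it are used as sufficient conditions for the convergence of pacing by Balseiro and Gur (2019) and Afiouni and Kroer (2026b). Our main contribution is that, for throttling, the list is complete.

Like CKK, we reduce from the threshold games of Papadimitriou and Peng (2021). Our gadgets borrow the idea of a negative resistor from circuit theory, where the connection between principal minors and uniqueness is classical (Sandberg and Willson, 1969). Passing to scale-invariant auctions, as we do in Section 5.1, is a known device in prior-independent mechanism design (Allouah and Besbes, 2020).

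## 2 Model

A *payment rule* $p$ has a finite set of seats. For each set $S$ of occupied seats it specifies expected payments $p_i(S)\ge0$, with $p_i(S)=0$ for $i\notin S$. An auction together with a bid for each seat gives such a rule. A *format* $\Gamma$ is a set of payment rules.

A *$\Gamma$-game* has $n$ buyers with budgets $B_i>0$ and finitely many goods. Good $j$ has a rule $p^j\in\Gamma$ and a weight $w_j>0$, its volume. Some of its seats are assigned to distinct buyers, and the rest are empty. Let $P_i(X)$ be the weighted total that buyer $i$ pays when the set $X$ of buyers participates. Each buyer $i$ participates independently with probability $\theta_i$, and her *spend* is $s_i(\theta)=\mathbb E[P_i(X)]$. We write $\nabla s$ for the Jacobian of $s$, and set
$$W=\max\Big\{\max_iB_i,\ \sum_jw_j\max_S\sum_ip^j_i(S)\Big\},\qquad \kappa=\frac{W}{\min_iB_i}.$$

**Definition 1 (CKK).** A vector $\theta\in[0,1]^n$ is a *$\delta$-approximate throttling equilibrium* if every buyer has $s_i(\theta)\le B_i$, and every buyer with $s_i(\theta)<(1-\delta)B_i$ has $\theta_i\ge1-\delta$. For $\delta=0$ it is an *equilibrium*.

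In an *extended* game we allow two more features. A seat may be *filled*, meaning that an outsider always occupies it. A buyer may also have an *uncontested spend* $c_i\ge0$, paid whenever she participates. Both features will be removed from the hard instances.

Extended games are closed under *clamping* a buyer at a value $t$. Indeed, each of her goods can be replaced by a copy with her seat filled and a copy with it empty, weighted by $t$ and $1-t$. As in CKK, an equilibrium always exists, by Brouwer's theorem applied to $\theta_i\mapsto B_i/\max\{B_i,s_i(1,\theta_{-i})\}$.

For $r\in[1,\infty]$, call a square matrix $A$ *$r$-dissipative* if $\|e^{-tA}\|_r\le1$ for all $t\ge0$. Differentiating the norm gives the standard equivalent conditions:
$$\begin{aligned}
r=1:&\quad A_{kk}\ge\textstyle\sum_{i\ne k}|A_{ik}|\quad\text{for every column }k,\\
1<r<\infty:&\quad \textstyle\sum_i\operatorname{sgn}(u_i)|u_i|^{r-1}(Au)_i\ge0\quad\text{for every vector }u,\\
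r=\infty:&\quad A_{ii}\ge\textstyle\sum_{k\ne i}|A_{ik}|\quad\text{for every row }i.
\end{aligned}\tag{1}$$

**Definition 2.** The *marginal matrix* of a rule $p$ at a set $S$ is
$$J_{ik}=p_i(S)-p_i(S\setminus\{k\}),\qquad i,k\in S.$$
A format is *tame* if at least one of the following holds.

1. It is *cross-monotone*: every marginal matrix has nonpositive off-diagonal entries.
2. It is *balanced*: every marginal matrix is symmetric.
3. It is *dissipative*: for some $r\in[1,\infty]$, every marginal matrix is $r$-dissipative.

By Myerson (1980), a rule is balanced exactly when each participant pays her Shapley value in the revenue game. Each of the three matrix conditions, with $r$ fixed, holds for nonnegative diagonal matrices. Each is also preserved by relabeling, principal submatrices, padding with zeros, nonnegative combinations and limits.

**Lemma 3.** In an extended game, let $J(\theta)=\nabla s(\theta)\operatorname{diag}(\theta)$ be the Jacobian of $s$ with respect to $\log\theta$. If all marginal matrices of $\Gamma$ satisfy one of the three conditions, then so does $J(\theta)$.

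*Proof.* By multilinearity, $J(\theta)_{ik}=\mathbb E[P_i(X)-P_i(X\setminus\{k\})]$. For fixed $X$, each good contributes its weight times a padded principal submatrix of a marginal matrix. Uncontested spends contribute a nonnegative diagonal matrix. ∎

## 3 Throttling in Tame Formats

In the following dynamics, each buyer moves her log-probability in proportion to her unspent budget, with a slight pull toward full participation. Rescale money so that $W=1$.

> **Algorithm 1.** Given $\delta\in(0,1)$, set $L=\ln(2\kappa)$, $\gamma=\delta/(8\kappa)$, $\mu=\gamma/L$ and $\eta=\mu/(4(n+1)^2)$. Start from $y_i=-L$. In each round, play $\theta_i=e^{y_i}$ and update
> $$y_i\leftarrow\min\{0,\ y_i+\eta F_i(y)\},\qquad F_i(y)=(1-\delta/2)B_i-s_i(e^y)-\mu y_i.$$

**Theorem 4.** If $\Gamma$ is tame, then in every $\Gamma$-game Algorithm 1 plays a $\delta$-approximate throttling equilibrium in all but $\operatorname{poly}(n,\kappa,1/\delta)$ rounds. The polynomial does not depend on $\Gamma$. If $\Gamma$ is also finite with rational payments, such an equilibrium can be computed in time polynomial in the input size, $\kappa$ and $1/\delta$.

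*Proof.* Let $\Psi$ be the update map. The entries of $J(\theta)$ lie in $[-1,1]$, so $A=J(\theta)+\mu I=-\nabla F$ has $\|A\|_r\le n+1$ for every $r$. The function $y_i+\eta F_i(y)$ is nondecreasing in $y_i$. At $y_i=-L$ we have $s_i\le e^{-L}\le B_i/2$, so $F_i>0$. Hence $\Psi$ preserves the box $[-L,0]^n$, on which $|F_i|\le2$.

Call a round *long* if $\|\Psi(y)-y\|_\infty>\eta\gamma$. In any other round, each buyer either has $|F_i|\le\gamma$, or has $F_i>0$ and $y_i\ge-\eta\gamma$. In both cases
$$s_i\le(1-\delta/2)B_i+2\gamma\le(1-\delta/4)B_i.$$
In the first case $s_i\ge(1-5\delta/8)B_i$, and in the second $\theta_i\ge1-\delta/8$. So it suffices to count long rounds.

*Cross-monotone formats.* The matrix $I-\eta A$ is nonnegative, so $\Psi$ preserves order. The first step is upward, hence all steps are. At most $nL/(\eta\gamma)$ rounds are long.

*Balanced formats.* Since $A$ is symmetric, $F=-\nabla\Phi$ for some $\Phi$, which varies by at most $2nL$ on the box. The map $\Psi$ is a projected gradient step with $\eta\le1/(n+1)$, so it lowers $\Phi$ by at least $\|\Psi(y)-y\|_2^2/(2\eta)$. At most $4nL/(\eta\gamma^2)$ rounds are long.

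*Dissipative formats.* Here
$$\|I-\eta A\|_r\le\|e^{-\eta A}\|_r+\eta^2(n+1)^2\le e^{-\eta\mu}+\eta\mu/4\le1-\eta\mu/4.$$
Truncation at zero is nonexpansive in $\ell_r$, so $\Psi$ contracts by this factor. The first step has length at most $2n\eta$. No round is long after $\frac4{\eta\mu}\ln\frac{2n}{\gamma}$ steps.

For a finite rational format, $s$ can be evaluated in polynomial time. Since $\Psi$ is $2$-Lipschitz in $\ell_\infty$, polynomially many rounds can be simulated with polynomially many bits. The slack in the inequalities above absorbs the rounding. ∎

## 4 Throttling in All Other Formats

**Theorem 5.** If $\Gamma$ is not tame, there is a constant $\delta>0$ for which finding a $\delta$-approximate throttling equilibrium of a $\Gamma$-game is PPAD-hard. This holds even when the rules come from a fixed finite subset of $\Gamma$, the weights and budgets come from a fixed finite set of rationals, and each buyer has a bounded number of seats. In particular, $\kappa=O(n)$.

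Informally, we know only that three conditions fail, and we turn each failure into a component. The failure of dissipativity yields a submarket in which a buyer spends *less* by participating more. With it we can cancel the effect of a buyer's own probability on her spend, which makes her very sensitive to others. The failure of balance lets a chain of such buyers amplify a signal in one direction only. The failure of cross-monotonicity lets the chain invert the signal.

### 4.1 Spending Less by Participating More

Different exponents $r$ may be violated by different rules. We first combine these violations in one market. We use Pólya's theorem: if a homogeneous polynomial $Q(x,y)$ is positive on the segment $\{x,y\ge0,\ x+y=1\}$, then all coefficients of $(x+y)^NQ$ are positive for large $N$ (Hardy, Littlewood and Pólya, 1952, Theorem 56).

**Lemma 6.** If $\Gamma$ is not dissipative, then $\det\nabla s(\theta)<0$ for some extended game and some $\theta$.

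*Proof.* A *test* consists of a principal submatrix $A$ of a marginal matrix and a vector $u$ whose entries have distinct nonzero absolute values. Set
$$a_i=\frac{(Au)_i}{u_i},\qquad f(r)=\frac{\sum_ia_i|u_i|^r}{\sum_i|u_i|^r}.$$
This function extends to $r\in[-\infty,\infty]$, and is jointly continuous in $(u,r)$. We claim that for each such $r$, some test has $f(r)<0$. Take $\operatorname{sgn}0=1$.

- For $1<r<\infty$, perturb a vector that violates (1).
- For $r=\infty$, take a violating row $i$. Set $u_i=1$, and take each other $u_k$ close to $-\operatorname{sgn}A_{ik}$ with $|u_k|<1$. Then $f(\infty)=a_i<0$.
- For $r=1$, take a violating column $k$. Set $u_k=1$, and take each other $u_i$ tiny with sign $-\operatorname{sgn}A_{ik}$. The numerator approaches $A_{kk}-\sum_{i\ne k}|A_{ik}|<0$.
- For $r<1$, take a $2\times2$ principal submatrix with an off-diagonal entry $A_{ik}\neq0$. One exists because $\Gamma$ is not dissipative. Set $u_k=1$ and $u_i=-\sigma\operatorname{sgn}A_{ik}$. As $\sigma\downarrow0$, the number $a_k$ stays bounded, while $a_i=A_{ii}-|A_{ik}|/\sigma$ is negative and $\sigma^ra_i\to-\infty$. This also covers $r=-\infty$, where $f=a_i$.

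By compactness, finitely many tests, indexed by $\ell$, satisfy $\min_\ell f_\ell(r)<0$ for all $r$. This survives small perturbations of their vectors. Rescaling a vector changes neither $a_i$ nor $f$. So, for a common $q>1$ close to $1$, we may assume that test $\ell$ has $|u_i|=q^{m_i}$, for distinct integers $m_i$ with minimum $0$ and maximum $d_\ell$. Define
$$Q_\ell(x,y)=\sum_ia_i\,x^{m_i}y^{d_\ell-m_i}.$$
At the point of the segment with $x/y=q^r$, the form $Q_\ell$ has the sign of $f_\ell(r)$. Thus $\sum_\ell\max\{0,-Q_\ell\}\,Q_\ell$ is negative on the whole segment.

Replace $\max\{0,-Q_\ell\}$ by its Bernstein polynomial $H_\ell$ of degree $N-d_\ell$, a form with nonnegative coefficients. For large $N$, the form $Q=\sum_\ell H_\ell Q_\ell$ is still negative on the segment. Multiply every $H_\ell$ by the same large power of $x+y$, and again call the total degree $N$. By Pólya's theorem, all $N+1$ coefficients of $Q$ are now negative.

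Create buyers $(m,\omega)$ for $0\le m\le N$ and $\omega=\pm1$, and put $v_{(m,\omega)}=\omega q^m$. For each test $\ell$, each nonzero monomial $h\,x^by^{N-d_\ell-b}$ of $H_\ell$, and each $\omega$, create a good of weight $h$. It uses the rule of the test, whose marginal matrix was taken at some set $S$. Seat $i$ of $A$ goes to buyer $(b+m_i,\ \omega\operatorname{sgn}u_i)$. The other seats of $S$ are filled, and the rest are empty.

Let $J=\nabla s(\mathbf 1)$. On the seats of this good, $v$ equals $\omega q^bu$. The good therefore contributes $ha_i$ to the ratio $(Jv)_k/v_k$ of the buyer $k$ in seat $i$. Summing over goods, the ratio of buyer $(m,\omega)$ is the coefficient of $x^my^{N-m}$ in $Q$, which is negative.

Hence $J+D$ is singular for some positive diagonal matrix $D$. In the expansion $\det(J+D)=\sum_I\det J_{II}\prod_{k\notin I}D_{kk}$, the term $I=\emptyset$ is positive, so $\det J_{II}<0$ for some $I$. Clamp the buyers outside $I$ at $1$. ∎

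A negative determinant is a local fact, whereas a reduction must control every equilibrium. We obtain that control by taking a smallest example.

A *module* is an extended game with a distinguished buyer $0$, its *terminal*, such that the other buyers have exactly one equilibrium $\xi(t)$ whenever the terminal is clamped at $t\in[0,1]$. The map $\xi$ has a closed graph and so is continuous. The *characteristic* of the module is $\varphi(t)=s_0(t,\xi(t))$. Positive combinations of characteristics are characteristics: scale all money amounts, and identify the terminals.

**Lemma 7.** If $\Gamma$ is not dissipative, there is a module in which every buyer has positive uncontested spend and whose characteristic has the following properties. It equals $t\psi(t)$ for a nonnegative Lipschitz function $\psi$, it is analytic outside a finite set, and it has negative derivative on some interval.

*Proof.* Take an extended game with the fewest buyers such that $\det\nabla s(\theta^\circ)<0$ at some $\theta^\circ$. By continuity we may take $\theta^\circ$ interior. There are at least two buyers, since $\partial s_i/\partial\theta_i\ge0$. By clamping and minimality, every proper principal minor of $\nabla s$ is nonnegative on the whole cube.

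Add a small $c>0$ to all uncontested spends. This adds $cI$ to $\nabla s$. The determinant at $\theta^\circ$ stays negative, and every proper principal minor of order $k$ becomes at least $c^k$. Choose any buyer as terminal, and give each other buyer the budget $s_i(\theta^\circ)$.

If a smooth map $G$ on a box has a Jacobian whose principal minors are everywhere positive, then any two distinct points satisfy $(x_i-x_i')(G_i(x)-G_i(x'))>0$ for some $i$ (Gale and Nikaido, 1965; Moré and Rheinboldt, 1973). On the other hand, any two equilibria of a game satisfy
$$(\theta_i-\theta_i')\,(s_i(\theta)-s_i(\theta'))\le0\quad\text{for all }i,\tag{2}$$
because at the smaller of two different probabilities the buyer spends her whole budget. So the clamped game has a unique equilibrium, and we have a module.

The map $\xi$ is semialgebraic. After removing finitely many points, $[0,1]$ therefore splits into intervals on which $\xi$ is analytic and $U=\{i:\xi_i<1\}$ is constant. On each of them $s_U=B_U$, so $\xi_U'=-(\nabla s)_{UU}^{-1}\,\partial s_U/\partial\theta_0$ is bounded. Thus $\xi$ and $\psi(t)=s_0(1,\xi(t))$ are Lipschitz.

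Near $t=\theta_0^\circ$, the set $U$ contains all non-terminal buyers. The Schur complement formula then gives $\varphi'=\det\nabla s/\det(\nabla s)_{UU}<0$. ∎

A *link* is an extended game with two buyers, an upstream buyer $1$ and a downstream buyer $2$. Its spends have the form
$$s_1=\theta_1(a_1+e\theta_2),\qquad s_2=\theta_2(a_2+f\theta_1),$$
and we call $(f,e)$ its *type*.

**Lemma 8.** If $\Gamma$ is not tame, there is a link of type $(f,e)$ with $0<|e|<|f|=1$, and a link of type $(1,e')$ for some $e'$.

*Proof.* Each pair $(J_{ki},J_{ik})$ with $i\ne k$ from a marginal matrix is a type: fill the other seats of $S$. Types are closed under swapping and positive combinations.

Some type has $f\ne e$, since $\Gamma$ is not balanced. Some type has $f\ne-e$, since otherwise every marginal matrix would be $2$-dissipative. A generic positive combination of the two has $|f|\ne|e|$. Swap it if necessary, add a small multiple of its swap if $e=0$, and rescale. The second link exists because $\Gamma$ is not cross-monotone. ∎

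**Lemma 9.** If $\Gamma$ is not tame, there are a characteristic $\varphi$ and numbers $D>0$ and $t^*\in(0,1]$ such that $g(t)=\varphi(t)+Dt$ is strictly increasing on $[0,1]$, and $g'(t_\nu)\to0$ along some sequence $t_\nu\to t^*$ in $(0,1)$.

*Proof.* Take the first link of Lemma 8, with buyer $1$ as terminal. Raise the uncontested spend of buyer $2$ until $a_2>|f|$, and give her the budget $B=(a_2-|f|)/2$. This is a module with characteristic $h(t)=a_1t+eBt/(a_2+ft)$, whose second derivative never vanishes.

Add a small positive multiple of $h$ to the characteristic of Lemma 7. On each of the finitely many analytic pieces, at most one multiple makes the sum affine. So we obtain a characteristic $\varphi$ that has the properties in Lemma 7 and is affine on no piece.

Let $D=-\inf\varphi'\in(0,\infty)$, the infimum being over the open pieces. On each piece, $g'$ is analytic, nonnegative and not identically zero. Hence $g$ is strictly increasing. Take a convergent sequence $t_\nu$ with $\varphi'(t_\nu)\to-D$. Its limit is positive, because $\varphi'=\psi+t\psi'\ge-Ct$ for a constant $C$. ∎

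### 4.2 The Reduction

A threshold game is a directed graph. An $\epsilon$-approximate equilibrium assigns $x_i\in[0,1]$ to each node, so that $x_i\le\epsilon$ if the values of its in-neighbours sum to more than $\frac12+\epsilon$, and $x_i\ge1-\epsilon$ if they sum to less than $\frac12-\epsilon$. For some constant $\epsilon\in(0,\frac12)$, finding one is PPAD-hard, even with in- and out-degrees at most three (Papadimitriou and Peng, 2021, Theorem 4.7). Fix a rational such $\epsilon$, and put $\tau=\epsilon^2/4$.

A *gate system* is a loopless directed graph with in- and out-degrees at most three, biases $\beta_v\in\{\frac12,1\}$, and edge weights $w_{uv}\in\{1,2/\epsilon\}$. A *solution* is a vector $y\ge0$ with
$$\Big|\,y_v-\Big(\beta_v-\sum_{u\to v}w_{uv}y_u\Big)^+\Big|\le\tau\quad\text{for all }v.$$

**Lemma 10.** Solving gate systems is PPAD-hard.

The short proof is in Appendix A.1. We now simulate a gate system by an extended game.

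Fix the links of Lemma 8 and the module of Lemma 9. Put $\alpha=\sqrt{|e|}$ and fix $z\in(\alpha,1)$. The construction has four parameters: an even integer $K$, a scale $M$, a point $t\in[t^*/2,1)$, and a signal size $\rho\in(0,1)$.

Let $T$ be the $K\times K$ tridiagonal matrix with subdiagonal $f$, superdiagonal $e$, first diagonal entry $z$, and all other diagonal entries $z+ef/z>0$. Every pivot in Gaussian elimination equals $z$, so $\det T=z^K$. Put $H=z^{-K}$.

**Buyers.** Each node $v$ has a *gate buyer*, with reference probability $\bar\theta_v=1$. Each edge has $K$ *wire buyers*, numbered $1,\dots,K$, with reference probability $t$. We write $\theta_i=\bar\theta_i(1+x_i)$.

**Links.** An edge $u\to v$ of weight $w$ becomes the path $u,1,\dots,K,v$. Its first link has type $(1,e')$, and the other $K$ have type $(f,e)$. The link between $i$ and $k$ is scaled by $w/(\bar\theta_i\bar\theta_k)$. Buyer $i$ then spends
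$$w\,(1+x_i)\,(\bar a_{ik}+\chi_{ik}x_k)$$
on it. Here $\chi_{ik}$ is the first entry of the type if $i$ is downstream and the second if she is upstream. The number $\bar a_{ik}$ equals $a/\bar\theta_k+\chi_{ik}$, where $a$ is her coefficient $a_1$ or $a_2$ in the link. It is bounded independently of the four parameters.

**Wire buyers.** Wire buyer $i$ is the terminal of her own copy of the module, scaled by $wM$. She gets the additional uncontested spend $w\big(MD+(T_{ii}-\sum_k\bar a_{ik})/t\big)$ and the budget $w(Mg(t)+T_{ii})$.

**Gate buyers.** Gate buyer $v$ gets the uncontested spend $H-\sum_kw_k\bar a_{vk}$ and the budget $H(1-\rho\beta_v)$. The sum is over her neighbours, and $w_k$ is the weight of the edge containing $k$.

When all modules are internally at equilibrium, spend minus budget equals $wE_i$ for a wire buyer and $HE_v$ for a gate buyer, where
$$E_i=M\big(g(\theta_i)-g(t)\big)+T_{ii}x_i+(1+x_i)\sum_k\chi_{ik}x_k,\tag{3}$$
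$$E_v=\rho\beta_v+x_v+\frac{1+x_v}{H}\sum_kw_k\chi_{vk}x_k.\tag{4}$$

The first term of (3) has two roles. Since $g$ is strictly increasing and $M$ is large, it excludes equilibria far from the reference point. Since $g'(t)$ can be made tiny, it is negligible close to that point.

**Lemma 11.** There are $K$, $M$, $t$ and a rational $\rho$, independent of the gate system, for which all uncontested spends are nonnegative and the following holds. If every gate and wire buyer satisfies
$$E_i\le\rho^2,\qquad\text{and}\qquad E_i\ge-\rho^2\ \text{ or }\ \theta_i\ge1-\rho^2,\tag{5}$$
then $y_v=(1-\theta_v)/\rho$ solves the gate system.

The proof is in Appendix A.2.

*Proof of Theorem 5.* Fix the parameters of Lemma 11. The extended game has bounded degree, and uses a finite list of rules and real numbers that does not depend on the gate system. We convert it to a $\Gamma$-game in three steps.

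1. Some rule has $p_i(S)>0$, as $\Gamma$ is not tame. Replace each uncontested spend $c>0$ by a good with this rule and weight $c/p_i(S)$. The buyer takes seat $i$, and the rest of $S$ is filled.
2. Round all weights and budgets to positive rationals, with error at most $\delta$.
3. Put a new buyer in each filled seat, with a rational budget more than twice the most she can pay.

For fixed $\delta\le\frac12$ this takes polynomial time. In a $\delta$-approximate equilibrium, each new buyer participates with probability at least $1-\delta$. Hence every other buyer satisfies, in the extended game, $s_i\le B_i+O(\delta)$, and either $s_i\ge B_i-O(\delta)$ or $\theta_i\ge1-\delta$. The implied constants do not depend on the gate system.

As $\delta\to0$, these conditions force the internal buyers of a module toward $\xi(\theta_0)$, uniformly in the terminal's probability $\theta_0$. Otherwise a limit point would be a second equilibrium of a clamped module. So a sufficiently small constant $\delta$ guarantees (5). Lemmas 10 and 11 finish the proof. ∎

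### 4.3 Uniqueness of Throttling Equilibria

Of the three tame classes, dissipativity is the one that governs uniqueness.

**Theorem 12.** A format is dissipative if and only if every extended game over it with all uncontested spends positive has exactly one equilibrium.

*Proof.* Suppose that the format is not dissipative, and take the module of Lemma 7. Choose $t\in(0,1)$ with $\varphi'(t)<0$. Since $\varphi(0)=0<\varphi(t)$, some $t'<t$ has $\varphi(t')=\varphi(t)$. Giving the terminal this budget produces two equilibria.

Conversely, let the format be $r$-dissipative, and let $\theta\ne\theta'$ be equilibria. Both are positive vectors. Put $u=\log\theta-\log\theta'$. Integrating the Jacobian along the segment and using Lemma 3 gives $s(\theta)-s(\theta')=(A+D)u$, where $A$ is $r$-dissipative and $D$ is a positive diagonal matrix. By (2), $(Au)_i/u_i<0$ on the support $I$ of $u$. For small $t>0$, every coordinate of $e^{-tA_{II}}u_I$ is then larger in absolute value than that of $u_I$. This contradicts dissipativity. ∎

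## 5 Consequences for Auction Design

Two small matrix tests suffice for the applications.

**Lemma 13.**

(a) If some marginal matrix has $J_{kk}=0$, $J_{ik}>0>J_{ki}$ and $J_{ik}+J_{ki}\ne0$, then the format is not tame.

(b) If $a,b\ge0$ and $\left(\begin{smallmatrix}a&a\\b&b\end{smallmatrix}\right)$ is $r$-dissipative for some $r<\infty$, then $a=b$.

*Proof.* (a) The signs exclude cross-monotonicity and balance. Column $k$ excludes $r=1$, and row $k$ excludes $r=\infty$. For other $r$, take $u_i=z$, $u_k=1$ and all other entries zero. The sum in (1) is
$$J_{ii}|z|^r+\big(J_{ik}\operatorname{sgn}(z)|z|^{r-1}+J_{ki}z\big).$$
The bracket is odd in $z$ and dominates as $z\to0$, so the sum takes negative values.

(b) For $r=1$, the two columns give $a\ge b\ge a$. Otherwise $u=(1,-z)$ gives $(a-bz^{r-1})(1-z)\ge0$ for $z$ on both sides of $1$. ∎

### 5.1 Truthful Auctions

Informally, a truthful auction that knows nothing about the scale of values must take its prices from competing bids. We show that no way of doing so is tame.

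A *truthful auction* specifies winning probabilities $x_i(b)$, with $\sum_ix_i(b)\le1$, and expected payments $0\le p_i(b)\le b_ix_i(b)$. It does so for every finite set of bidders from $\mathbb N$ and every vector $b$ of positive rational bids. Bidding her value must maximize each bidder's expected utility, whatever the others bid. The format of the auction consists of the rules $S\mapsto p(b_S)$.

The auction *beats the lottery* if there are $t$ and $c>1/t$ such that $\sum_ib_ix_i(b)\ge c\max_ib_i$ on all profiles with $t$ bidders.

**Theorem 14.** A truthful auction that beats the lottery is not tame. Hence, for some constant $\delta>0$, finding its $\delta$-approximate throttling equilibria is PPAD-hard.

*Proof.* Fix a bidder and the other bids. For $v<v'$, truthfulness gives
$$v\,(x(v')-x(v))\le p(v')-p(v)\le v'\,(x(v')-x(v)).\tag{6}$$
In particular, $x$ and $p$ are nondecreasing. Put $q_m=p(2^mv)/(2^mv)$. Then $q_m-q_{m-1}/2\le x(2^mv)-x(2^{m-1}v)$. Summing and using $q_0\le x(v)$ yields
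$$\sum_{m=1}^L\frac{p(2^mv)}{2^mv}\le2\qquad\text{for all }v\text{ and }L.\tag{7}$$
Now suppose that the auction is tame.

*Step 1: symmetrization.* For profiles with at most $L$ bidders, define a new auction. Rename the bidders by a uniformly random injection into $\{1,\dots,L\}$, and multiply all bids by $2^m$ for a uniform $m\in\{1,\dots,L\}$. Run the original auction, and divide the payments by $2^m$.

There are countably many profiles, so these auctions converge pointwise along a subsequence as $L\to\infty$. The limit is truthful and anonymous, has the same welfare guarantee, and satisfies $p(2b)=2p(b)$. Its marginal matrices are limits of nonnegative combinations of the original ones, so it is tame. We show that this limit auction never charges anything.

*Step 2: the smallest profile with a payment.* Otherwise, let $k$ be the least number of bidders at which some payment is positive. A lone bidder pays nothing, by (7) and $p(2b)=2p(b)$. So $k\ge2$, and the auction is not cross-monotone. On every profile with $k$ bidders, all entries in row $i$ of the marginal matrix equal $p_i(b)$.

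Suppose that the auction is balanced, or $r$-dissipative with $r<\infty$. By symmetry or Lemma 13(b), all $k$ bidders pay the same amount $\pi(b)$. This amount is then nondecreasing in every bid. Therefore
$$\pi(2^{-m}b_1,b_{-1})\ge\pi(2^{-m}b)=2^{-m}\pi(b)\qquad\text{for all }m\ge0.$$
Now (7), with $v=2^{-L}b_1$, gives $L\pi(b)/b_1\le2$ for every $L$. So $\pi=0$, a contradiction.

The auction must thus be $\infty$-dissipative. The row condition reads $p_i\ge(k-1)p_i$, so $k=2$. Fix bids $(v,v')$ at which the first bidder pays $qv$ with $q>0$.

*Step 3: many pairs at unrelated scales.* Take $N>1/q$ pairs of bidders. Pair $\ell$ bids $2^{m_\ell}(v,v')$, where the $m_\ell$ are independent and uniform in $\{1,\dots,L\}$. Call the first member of each pair its *leader*. For a leader $i$, let $h_i(U)$ be her payment divided by her bid when her opponents are the set $U$.

If $U$ omits her partner, then (7) gives $\mathbb E[h_i(U)]\le2/L$. So some choice of scales has $h_i(U)\le\sigma:=2N4^N/L$ for all leaders $i$ and all such $U$ simultaneously.

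If $U$ contains her partner, the row condition says
$$\sum_{j\in U}|h_i(U)-h_i(U\setminus\{j\})|\le h_i(U).$$
The partner's term is at least $h_i(U)-\sigma$, so every other term is at most $\sigma$. Against her partner alone, $h_i=q$. Adding the other bidders one at a time gives $h_i\ge q-2N\sigma$ on the full profile.

Each leader therefore wins with probability at least $q-2N\sigma$. For large $L$, these $N$ probabilities sum to more than $1$, a contradiction.

*Step 4: welfare.* All payments are zero, so by (6) a bidder's winning probability does not depend on her bid. Among $t$ bidders who bid $1$, one wins with probability at most $1/t$. Raising her bid to $v$ gives welfare at most $v/t+1$, which is below $cv$ for large $v$. ∎

### 5.2 Between First and Second Price

For $\lambda\in[0,1]$, the *$\lambda$-auction* sells to the highest participant. She pays $\lambda$ times her bid plus $1-\lambda$ times the next participating bid, taken to be zero if there is none. Each format below contains all bid vectors of the stated size.

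**Theorem 15.** With two bids per good, the $\lambda$-auction is tame exactly when $\lambda\in\{0,\frac12,1\}$. With three or more, it is tame exactly when $\lambda=1$. The second-price auction with a positive reserve is not tame, even with two bids. Neither are the generalized second-price (GSP) and VCG position auctions with $k$ slots of positive click rate and $k+2$ bids.

*Proof.* For two bids $b_1\ge b_2$, the marginal matrix with both present is
$$\begin{pmatrix}\lambda b_1+(1-\lambda)b_2&(1-\lambda)b_2\\-\lambda b_2&0\end{pmatrix}.$$
It is $\infty$-dissipative for $\lambda=0$. For $\lambda=\frac12$ it is a nonnegative diagonal matrix plus a skew-symmetric one, hence $2$-dissipative. For $\lambda=1$ the format is cross-monotone with any number of bids. Lemma 13(a) covers every other $\lambda$.

That lemma also gives the remaining claims, since the highest loser pays nothing.

- With bids $b_1>b_2>b_3>0$ and $\lambda<1$, we have $J_{12}=(1-\lambda)(b_2-b_3)$ and $J_{21}=-\lambda b_2-(1-\lambda)b_3$. Take $b_3$ close to $b_2$.
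- With a reserve $R$, we have $J_{12}=b_2-R$ and $J_{21}=-R$. Take $b_1>b_2=3R$.
- In GSP and VCG, let $c$ be the click rate of the last slot. Then $J_{k,k+1}=c(b_{k+1}-b_{k+2})$ and $J_{k+1,k}=-cb_{k+2}$. Take $b_{k+1}=3b_{k+2}$. ∎

### 5.3 Pay-as-Bid Auctions with Feasibility Constraints

Let $\mathcal I$ be a nonempty downward-closed family of subsets of a finite set of seats. Its *pay-as-bid format* has a rule for every positive bid vector with distinct subset sums. The feasible set of participants with the largest total bid wins, and each winner pays her bid.

**Theorem 16.** The pay-as-bid format of $\mathcal I$ is tame if and only if $\mathcal I$ is a matroid.

*Proof.* In a matroid, a participant wins exactly when she is not spanned by the participants who outbid her. Adding a participant cannot turn her loss into a win, so the format is cross-monotone.

If $\mathcal I$ is not a matroid, there are a set $Z$ and distinct seats $1,2,3\notin Z$ such that $Z\cup\{1\}$ and $Z\cup\{2,3\}$ are feasible, while $Z\cup\{1,2\}$ and $Z\cup\{1,3\}$ are not (Schrijver, 2003, Theorem 39.1). Choose $b_1,b_2,b_3$ close to $4,3,2$, and give each seat of $Z$ a bid above $10$.

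At $S=Z\cup\{1,2,3\}$, the set $Z\cup\{2,3\}$ wins. If $2$ or $3$ leaves, then $Z\cup\{1\}$ wins. The marginal matrix restricted to these three seats is
$$\begin{pmatrix}0&-b_1&-b_1\\0&b_2&b_2\\0&b_3&b_3\end{pmatrix}.$$
It is not symmetric and has a positive off-diagonal entry. Its first row excludes $r=\infty$, and Lemma 13(b) excludes $r<\infty$. ∎

## 6 Conclusion and Future Work

Three conditions on marginal payments determine whether independent throttling is tractable in markets with polynomially bounded $\kappa$. When one of them holds, a simple controller reaches an approximate equilibrium. When none holds, no efficient algorithm does so in all markets, unless PPAD is easy.

Several questions remain. We do not know which tame formats admit running times polynomial in $\log\kappa$ and $\log(1/\delta)$. Our hardness constant comes from compactness, and its best value for a given format is open. Finally, Theorem 14 concerns worst-case welfare. Truthful auctions that use a prior can be tame, as sequential posted prices are, and it would be useful to know how much welfare and revenue the best tame ones retain.

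## References

- S. Afiouni and C. Kroer (2026a). Pacing equilibria in abstract mechanisms. arXiv:2609.27285.
- S. Afiouni and C. Kroer (2026b). Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388.
- A. Allouah and O. Besbes (2020). Prior-independent optimal auctions. *Management Science* 66.
- S. Balseiro and Y. Gur (2019). Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65.
- S. Balseiro, A. Kim, M. Mahdian and V. Mirrokni (2017). Budget management strategies in repeated auctions. *WWW*.
- X. Chen, C. Kroer and R. Kumar (2021). Throttling equilibria in auction markets. arXiv:2107.10923.
- X. Chen, C. Kroer and R. Kumar (2024). The complexity of pacing for second-price auctions. *Mathematics of Operations Research*; arXiv:2103.13969.
- V. Conitzer et al. (2022). Pacing equilibrium in first price auction markets. *Management Science* 68.
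- D. Gale and H. Nikaido (1965). The Jacobian matrix and global univalence of mappings. *Mathematische Annalen* 159.
- G. H. Hardy, J. E. Littlewood and G. Pólya (1952). *Inequalities*, 2nd ed. Cambridge University Press.
- S. Hart and A. Mas-Colell (1989). Potential, value, and consistency. *Econometrica* 57.
- Y. Huang, Z. Liu and Y. Yan (2026). On the complexity of exact autobidding equilibria. arXiv:2611.04475.
- Z. Liu (2026). Tight inapproximability of pacing and throttling equilibria in second-price auctions. arXiv:2608.16682.
- G. Lumer and R. S. Phillips (1961). Dissipative operators in a Banach space. *Pacific Journal of Mathematics* 11.
- J. Moré and W. Rheinboldt (1973). On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and its Applications* 6.
- H. Moulin and S. Shenker (2001). Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory* 18.
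- R. Myerson (1980). Conference structures and fair allocation rules. *International Journal of Game Theory* 9.
- C. Papadimitriou and B. Peng (2021). Public goods games in directed networks. *EC*.
- I. Sandberg and A. Willson (1969). Some theorems on properties of DC equations of nonlinear networks. *Bell System Technical Journal* 48.
- T. Schaefer (1978). The complexity of satisfiability problems. *STOC*.
- A. Schrijver (2003). *Combinatorial Optimization*. Springer.
- N. Shimizu (2026). FIXP-completeness in second-price auctions. arXiv:2611.00543.

## A Appendix: Missing Proofs

### A.1 Proof of Lemma 10

Replace each node $i$ of a threshold game by three gates, whose values must satisfy, up to error $\tau$,
$$a_i=\Big(\tfrac12-\sum_{j\to i}c_j\Big)^+,\qquad b_i=\Big(1-\tfrac2\epsilon a_i\Big)^+,\qquad c_i=(1-b_i)^+.$$
Given a solution, set $x_i=\min\{c_i,1\}$.

If $\sum_{j\to i}x_j>\frac12+\epsilon$, then $a_i\le\tau$, so $c_i\le2\tau/\epsilon+2\tau\le\epsilon$. If $\sum_{j\to i}x_j<\frac12-\epsilon$, then $c_j=x_j$ for these $j$. Hence $a_i\ge\epsilon-\tau\ge\epsilon/2$, so $b_i\le\tau$ and $c_i\ge1-2\tau\ge1-\epsilon$. ∎

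### A.2 Proof of Lemma 11

Throughout, $C$ denotes constants independent of the gate system and of $K,M,t,\rho$. Constants $C_K$ may also depend on $K$. Let $\Delta$ be the maximum of $|x_i|$ over all gate and wire buyers. Let $\Delta_g$ and $\Delta_w$ be the maxima over each kind. We always take $\rho^2<1-t$.

**Step 1: a linear estimate.** Let $\Lambda$ be any nonnegative diagonal matrix. We claim that $\det(T+\Lambda)>0$, and that $R=(T+\Lambda)^{-1}$ satisfies
$$|R_{11}|,\ |R_{KK}|,\ |R_{1K}|\le C,\qquad |R_{ik}|\le C_K,\qquad -fR_{K1}=\frac1{\det(T+\Lambda)}.\tag{8}$$

Let $V=\operatorname{diag}(\alpha,\alpha^2,\dots,\alpha^K)$. The matrix $\tilde T=VTV^{-1}$ has subdiagonal $\alpha f$ and superdiagonal $e/\alpha$, both of absolute value $\alpha$. If $ef>0$, it is symmetric and diagonally dominant with margin at least $m=(z-\alpha)^2/z$. If $ef<0$, its off-diagonal part is skew-symmetric, and its diagonal is at least $z-\alpha^2/z\ge m$.

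In both cases $u^\top(\tilde T+\Lambda)u\ge m\|u\|_2^2$. So the determinant is positive, and the entries of $(\tilde T+\Lambda)^{-1}$ are at most $1/m$ in absolute value. Undoing the conjugation gives $|R_{ik}|\le\alpha^{k-i}/m$. Finally, the cofactor formula gives $R_{K1}=(-f)^{K-1}/\det(T+\Lambda)$, and $(-f)^K=1$.

**Step 2: every solution of (5) is near the reference point.** All $|x_i|$ are at most $2/t^*$, so the terms of (3) other than the first are bounded by $C$. A wire buyer with $\theta_i\ge t$ has $E_i\le\rho^2$. One with $\theta_i<t$ has $E_i\ge-\rho^2$. Either way,
$$|g(\theta_i)-g(t)|\le C/M.$$
The inverse of $g$ is uniformly continuous. Hence $\Delta_w\to0$ as $M\to\infty$, uniformly in $t$, $\rho$ and the gate system.

A gate buyer has $x_v\le0$. For her, (4) and (5) imply
$$\Big|-x_v-\Big(\rho\beta_v+\frac{1+x_v}H\sum_kw_k\chi_{vk}x_k\Big)^+\Big|\le\rho^2.\tag{9}$$
In particular, $\Delta_g\le2\rho+C\Delta_w$. So $\Delta$ is as small as we wish when $M$ is large and $\rho$ is small.

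**Step 3: eliminating the wires.** For a wire buyer, set $\Lambda_i=M(g(\theta_i)-g(t))/x_i\ge0$, with $\Lambda_i=0$ if $x_i=0$. If $E_i<-\rho^2$, then $\theta_i\ge1-\rho^2>t$, so $x_i>0$. In that case, add the positive number $-E_i/x_i$ to $\Lambda_i$.

By (3), the vector $x$ of the wire from $u$ to $v$ now satisfies
$$\big\|(T+\Lambda)x+x_u\mathbf e_1+e\,x_v\mathbf e_K\big\|_\infty\le\rho^2+C\Delta^2,$$
where $\mathbf e_1$ and $\mathbf e_K$ are unit vectors. By (8),
$$\Delta_w\le C_K(\Delta_g+\Delta^2+\rho^2).\tag{10}$$
Moreover, up to errors of at most $C\Delta_g+C_K(\Delta^2+\rho^2)$, we have
$$fx_K=\frac{x_u}{\det(T+\Lambda)}\qquad\text{and}\qquad e'x_1=0.$$
These are the terms $\chi_{vk}x_k$ and $\chi_{uk}x_k$ that the wire contributes to (9) at its two ends.

Put $G_{uv}=\det T/\det(T+\Lambda)>0$. Since $H=1/\det T$, substituting into (9) gives
$$\Big|-x_v-\Big(\rho\beta_v+\sum_{u\to v}w_{uv}G_{uv}x_u\Big)^+\Big|\le\frac{C_0}{H}\Delta_g+C_K(\Delta^2+\rho^2),\tag{11}$$
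where $C_0$ is independent of all four parameters.

**Step 4: choosing the parameters.** First choose $K$ so large that $C_0/H\le\tau/8$ and the uncontested spends of gate buyers are nonnegative. Since $x_u\le0$ and $G_{uv}>0$, the positive part in (11) is at most $\rho$. Hence
$$\Delta_g\le2\rho+C_K(\Delta^2+\rho^2).$$
Together with (10), this gives $\Delta\le C_K'(\rho+\Delta^2)$ for a constant $C_K'$.

Next choose $M$ so large that the uncontested spends of wire buyers are nonnegative, and that Step 2 gives $\Delta\le1/(2C_K')$ for all small $\rho$. Then $\Delta\le2C_K'\rho$, and so $\Delta_g\le3\rho$ for small $\rho$.

By continuity, there is $\Lambda_0>0$ such that $|G_{uv}-1|\le\tau\epsilon/72$ whenever all entries of $\Lambda$ are at most $\Lambda_0$. By Lemma 9, choose $t\in[t^*/2,1)$ with $Mg'(t)<\Lambda_0$.

Finally, let $\rho$ be a small rational. Since $\Delta\le2C_K'\rho$, no wire buyer has $\theta_i\ge1-\rho^2$. So each nonzero $\Lambda_i$ is $Mt$ times a difference quotient of $g$ at $t$, and is at most $\Lambda_0$ for small $\rho$. Replacing every $G_{uv}$ by $1$ in (11) therefore costs at most
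$$3\cdot\frac2\epsilon\cdot\frac{\tau\epsilon}{72}\cdot3\rho=\frac{\tau\rho}4.$$
Dividing (11) by $\rho$ and writing $y_v=-x_v/\rho$, we obtain
$$\Big|\,y_v-\Big(\beta_v-\sum_{u\to v}w_{uv}y_u\Big)^+\Big|\le\frac\tau4+\frac{3\tau}8+C_K\rho\le\tau$$
for small $\rho$. None of these choices depends on the gate system. ∎
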